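# A Short Proof of Convergence for Fejér Processes with Diminishing Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nurminski's convergence theorem for Fejér processes with attractants is given a short self-contained proof. The theorem concerns a bounded sequence in a finite-dimensional space, generated by a locally strongly Fejér operator whose argument is shifted by a disturbance tending to zero. If the disturbance follows a locally bounded strong attractant of a subset of the fixed points, with vanishing nonsummable step multipliers, then all limit points lie in that subset. The proof examines a single step of the process along a single subsequence and needs no auxiliary lemmas. Convergence to the fixed point set, previously proved first, is obtained as a special case.

**Keywords:** Fejér processes, diminishing disturbances, attractants, projection methods.

## INTRODUCTION

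Fejér processes, whose systematic study goes back to Eremin [1], model many algorithms for finding a point of a set $V$. Nurminski [2] considered the disturbed process $x^{s+1}=F(x^s+z^s)$ with $z^s\to0$. He showed that, for a locally strongly Fejér operator $F$, bounded trajectories still approach $V$ [2, Theorem 1]. His main result is that disturbances directed along a strong attractant steer them to a prescribed subset $Z\subset V$ [2, Theorem 2]. Step size control for these processes is treated in [3, 4], and related schemes are studied in [5–8].

The proof in [2] invokes a general convergence criterion with five conditions. The criterion is applied twice, first to $V$ and then to $Z$, and each time the trajectory is followed until it leaves a neighborhood of a limit point. The analyses of related methods in [7, 8] also begin by proving convergence to the feasible set. In [8, Theorem 9], it is then shown that the trajectory enters a neighborhood of the solution set, and finally that it stays near that set.

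The proof below dispenses with the criterion, the preliminary convergence to $V$, the entrance and exit times, and the summation of inequalities along the trajectory. The squared distance to $Z$, less a constant, is multiplied by the sum of the preceding step multipliers. We look only at the steps where this product sets a new record, and at such steps either of two one-step estimates gives a contradiction.

The one-step estimates are standard and appear in [2]. The idea of studying the indices at which a Lyapunov sequence fails to decrease is due, in this area, to Maingé [9]; Saejung and Yotkaew [10] turned it into a subsequence criterion. Weighting by partial sums is the classical Stolz–Cesàro device. The contribution here is to combine these ideas so that one choice of indices proves the whole theorem. In particular, the weight removes the separate treatment of eventually monotone sequences that Maingé's method requires.

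## 1. NOTATION AND DEFINITIONS

Let $E$ be a finite-dimensional Euclidean space with inner product $\langle\cdot,\cdot\rangle$, and write $\rho(x,A)=\inf_{a\in A}\|x-a\|$. Throughout, $V\subset E$ is closed and $Z\subset V$ is nonempty. The following notions come from [2].

**Definition 1.** An operator $F:E\to E$ is *Fejér* if

$$\|F(x)-v\|\le\|x-v\|\qquad(x\in E,\ v\in V).\tag{1}$$

It is *locally strongly Fejér* if, in addition, every $\bar x\notin V$ has a neighborhood $U$ and a constant $\alpha\in[0,1)$ such that

$$\|F(x)-v\|\le\alpha\|x-v\|\qquad(x\in U,\ v\in V).\tag{2}$$

Let $\Phi$ be a point-to-set mapping with nonempty values in $E$, defined at least on a neighborhood of $V$.

**Definition 2.** The mapping $\Phi$ is a *strong attractant* of $Z$ (a "strong bounded attractant" in [2]) if every $\bar x\in V\setminus Z$ has a neighborhood $U$ and a constant $\delta>0$ such that

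$$\langle g,z-x\rangle\ge\delta\qquad(x\in U,\ g\in\Phi(x),\ z\in Z).\tag{3}$$

A set $Z$ with a strong attractant is closed. Indeed, $V$ is closed, and for $\bar x\in V\setminus Z$, inequality (3) with $x=\bar x$ places $Z$ in a closed half-space that misses $\bar x$.

We call $\Phi$ *locally bounded* at a point if its values over some neighborhood of that point lie in one ball. In [2], $\Phi$ is upper semicontinuous near $V$. With the usual convention of bounded values, on which [2] also relies, this implies local boundedness on $V$. Only local boundedness is needed here.

**Definition 3.** A *process with diminishing disturbances* is a sequence satisfying

$$x^{s+1}=F(x^s+z^s),\quad s=0,1,\ldots,\qquad z^s\to0,\tag{4}$$

with an arbitrary initial point $x^0$.

## 2. CONVERGENCE OF DISTURBED FEJÉR SEQUENCES

The following is Theorem 2 of [2], with upper semicontinuity relaxed to local boundedness. The assumptions made there that $V$ is bounded and that $F$ is continuous near $V$ are not needed.

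**Theorem 1.** *Let $F$ be locally strongly Fejér, and let $\Phi$ be a strong attractant of $Z$ that is locally bounded at each point of $V\setminus Z$. Let $\{x^s\}$ be a bounded process (4) in which*

$$z^s=\lambda_sg^s,\qquad g^s\in\Phi(x^s),\qquad 0<\lambda_s\to0,\qquad\sum_s\lambda_s=\infty.$$

*Then every limit point of $\{x^s\}$ lies in $Z$.*

**Proof.** Put $W(x)=\rho(x,Z)^2$, $W_s=W(x^s)$, $y^s=x^s+z^s$, and $t_s=\sum_{j<s}\lambda_j$. Since $Z$ is closed, it suffices to show that $W_s\to0$. Suppose instead that $\limsup W_s>\varepsilon>0$.

The sequence $b_s=t_s(W_s-\varepsilon)$ is then unbounded above, so $b_{s+1}>\max\{b_s,0\}$ for infinitely many $s$. Since

$$b_{s+1}-b_s=t_{s+1}(W_{s+1}-W_s)+\lambda_s(W_s-\varepsilon),$$

these indices satisfy

$$W_{s+1}>\varepsilon,\qquad\frac{W_s-W_{s+1}}{\lambda_s}<\frac{W_s}{t_{s+1}}\longrightarrow0.\tag{5}$$

From now on, let $s\to\infty$ along a subsequence of these indices on which $x^s$, and hence $y^s$, converges to a point $\bar x$. By (1), $\varepsilon<W_{s+1}\le W(y^s)$. Therefore $W(\bar x)\ge\varepsilon$, and $\bar x\notin Z$.

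If $\bar x\notin V$, then (2) gives, for large $s$,

$$W_s-W_{s+1}\ge W(x^s)-\alpha^2W(y^s)\longrightarrow(1-\alpha^2)W(\bar x)>0.$$

As $\lambda_s\to0$, this contradicts (5).

If $\bar x\in V\setminus Z$, then $\|g^s\|\le C$ along the subsequence for some $C$. By (1) and (3), for large $s$ and all $z\in Z$,

$$\|x^{s+1}-z\|^2\le\|x^s+\lambda_sg^s-z\|^2\le\|x^s-z\|^2-2\delta\lambda_s+C^2\lambda_s^2.$$

Taking the infimum over $z$ gives $(W_s-W_{s+1})/\lambda_s\ge2\delta-C^2\lambda_s\to2\delta>0$, which again contradicts (5). ∎

**Remark.** The condition $z^s\to0$ in (4) is the standing assumption of [2], and the proof of Theorem 2 there uses it. For a bounded trajectory, it follows from $\lambda_s\to0$ whenever $\Phi$ is bounded on bounded sets. It cannot be omitted when $\Phi$ is controlled only near $V$. For example, take $E=\mathbb R$, $V=Z=\{0\}$, $F(x)=x/2$, and $\Phi(x)=\{1/(1-x)\}$ for $x<1$. The sequence $x^s=s/(s+1)$ is generated by the positive multipliers $\lambda_s=(2x^{s+1}-x^s)/(s+1)\sim1/s$, and it tends to $1$.

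Theorem 1 of [2], which was not used above, is the case $Z=V$.

**Corollary 1.** *If $F$ is locally strongly Fejér, then every limit point of a bounded process (4) lies in $V$.*

**Proof.** Take $Z=V$, so that Definition 2 imposes no condition, and let $\Phi(x)$ be the unit ball for all $x$. Apply Theorem 1 with $\lambda_s=\|z^s\|+1/(s+1)$ and $g^s=z^s/\lambda_s$. ∎

The operator may also change from step to step.

**Corollary 2.** *Theorem 1 and Corollary 1 remain true for $x^{s+1}=F_s(y^s)$, where $y^s=x^s+z^s$, if the operators $F_s$ are Fejér and every $\bar x\notin V$ has a neighborhood $U$ and a constant $\alpha\in[0,1)$, both independent of $s$, such that*

$$\|F_s(y^s)-v\|\le\alpha\|y^s-v\|\qquad\text{whenever }y^s\in U,\ v\in V.\tag{6}$$

**Proof.** The operator enters the proof of Theorem 1 only through (1) and (2) at the points $y^s$. ∎

Corollaries 1 and 2 of [2] require only that $F_s$, drawn from a finite family, be locally strongly Fejér at the current point $x^s$. We do not reproduce that formulation, because it fails without some uniformity. In the $(\xi,\eta)$-plane, take $V=\{(2,1)\}$ and $z^s=0$, and project alternately onto the half-planes $\eta\le\xi$ and $\eta\ge0$, both of which contain $V$. This produces

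$$(-1,0),\quad(-\tfrac12,-\tfrac12),\quad(-\tfrac12,0),\quad(-\tfrac14,-\tfrac14),\quad\ldots$$

Each projector satisfies (2) near the point to which it is applied, yet the sequence tends to $0\notin V$.

## 3. APPLICATION: SUBGRADIENT PROJECTION WITH DECOMPOSED CONSTRAINTS

As in [2], consider the minimization of a convex function $f:E\to\mathbb R$ over a nonempty bounded set $V=\bigcap_{i=1}^NV_i$, where the $V_i$ are closed and convex. Let $f_*$ be the minimum value, $Z$ the set of minimizers, and $\Pi_i$ the projector onto $V_i$. The method is

$$y^s=x^s-\lambda_sh^s,\quad h^s\in\partial f(x^s),\qquad x^{s+1}=\sum_{i=1}^Nw_i^s\,\Pi_i(y^s),\tag{7}$$

where the weights $w_i^s$ are nonnegative and sum to one for each $s$.

**Corollary 3.** *Let $0<\lambda_s\to0$ and $\sum_s\lambda_s=\infty$. Suppose there is $\omega>0$ such that, at every step, some set $V_i$ farthest from $y^s$ has weight $w_i^s\ge\omega$. If the sequence $\{x^s\}$ in (7) is bounded, then all its limit points minimize $f$ on $V$.*

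**Proof.** A finite convex function is continuous, and its subdifferential has nonempty values and is bounded on bounded sets [11, Corollary 10.1.1, Theorems 23.4 and 24.7]. Hence $\lambda_sh^s\to0$. For $h\in\partial f(x)$ and $z\in Z$, we have $\langle-h,z-x\rangle\ge f(x)-f_*$. The right-hand side has a positive lower bound near each point of $V\setminus Z$, so $-\partial f$ is a locally bounded strong attractant of $Z$.

Put $F_s=\sum_iw_i^s\Pi_i$. For $v\in V$, the projection inequality $\|\Pi_i(y)-v\|^2\le\|y-v\|^2-\rho(y,V_i)^2$ and the convexity of the squared norm show that $F_s$ is Fejér and that

$$\|F_s(y^s)-v\|^2\le\|y^s-v\|^2-\omega\max_i\rho(y^s,V_i)^2.$$

On a small ball about $\bar x\notin V$, there are constants $r,R$ with $0<r\le\max_i\rho(y,V_i)\le\|y-v\|\le R$ for all $v\in V$. Thus (6) holds with $\alpha^2=1-\omega r^2/R^2$, and Corollary 2 applies. ∎

This covers both the parallel method with weights bounded away from zero and the sequential method that projects onto a farthest set.
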